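# Stochastic Nonconvex Min-Max Optimization Needs a Sample Size Linear in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many samples are needed to find an approximate equilibrium of a smooth nonconvex-nonconcave population objective. For smooth minimization, convex or not, a number independent of the dimension suffices. We prove that for min-max problems in dimension $d$, with gradient variance $V^2$ and accuracy $\varepsilon$, the answer is $V^2d/\varepsilon^2$ up to one logarithmic factor. The lower bound holds even if the learner sees every sampled loss in full and has unlimited computation. For general variational inequalities we determine the sample complexity up to a constant factor.

## 1 Introduction

When a model is trained against an adversary, the game that matters is the one played on the population. This leads to the stochastic min-max problem

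$$
\min_{x\in X}\ \max_{y\in Y}\ \phi(x,y):=\mathbb E_{\xi\sim P}\,[\ell(x,y,\xi)], \tag{1}
$$

where $P$ is known only through i.i.d. samples $\xi_1,\dots,\xi_n$. We allow the loss to be nonconvex in $x$ and nonconcave in $y$, as it is for generative adversarial networks (Goodfellow et al., 2014).

Computationally, (1) is known to be much harder than minimization. Finding a first-order equilibrium is PPAD-hard under joint constraints (Daskalakis et al., 2021) and under product constraints (Bernasconi and Castiglioni, 2026). It also takes exponentially many gradient queries (Bernasconi et al., 2026). These results do not bound the amount of data, since one sampled loss can be queried any number of times. The statistical question has, to our knowledge, remained open: *given unlimited computation, can an equilibrium be learned from a number of samples that does not depend on the dimension?* We show that it cannot, and we determine the rate.

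**Problem setup.** Write $w=(x,y)$ and $W=X\times Y\subset\mathbb R^d$. The set $W$ is compact and convex, with diameter at most $D$. Let $g(w,\xi)=(\nabla_x\ell,-\nabla_y\ell)$ and $G(w)=\mathbb E\,g(w,\xi)$. We make the standard smoothness and variance assumptions

$$
\|G(w)-G(w')\|\le\beta\|w-w'\|,\qquad \mathbb E\|g(w,\xi)-G(w)\|^2\le V^2,\qquad \forall w,w'\in W. \tag{2}
$$

Let $N_W(w)$ be the normal cone of $W$ at $w$, and let $\Pi$ be the Euclidean projection onto the domain. The goal is to find an *$\varepsilon$-equilibrium*, that is, a point $w\in W$ with

$$
\operatorname{res}_G(w):=\operatorname{dist}\big(0,\ G(w)+N_W(w)\big)\le\varepsilon . \tag{3}
$$

At an interior point this reads $\|\nabla\phi(w)\|\le\varepsilon$. If $W$ is any compact convex set and $g$ is any operator satisfying (2), then (3) defines a stochastic *variational inequality*.

An estimator knows the domain, the loss (or operator) and the parameters, and may be any randomized function of the samples. Let $N_{\rm MM}(\varepsilon)$ be the least $n$ such that, for every domain and loss, some estimator achieves (3) with probability at least $3/4$ under every $P$ satisfying (2). Define $N_{\rm VI}(\varepsilon)\ge N_{\rm MM}(\varepsilon)$ in the same way for variational inequalities.

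**Significance of the first-order criterion.** Criterion (3) is the direct analogue of an approximate critical point. By Brouwer's theorem, some point always has zero residual, and any fixed candidate can be checked with $O(V^2/\varepsilon^2)$ samples.

Because solutions always exist, the usual proof of a dimension-dependent lower bound breaks down. That proof perturbs one base problem in one of exponentially many disjoint places. Here the base problem has a solution of its own, and this solution survives almost all of the perturbations.

### 1.1 Dimension-free guarantees for structured problems

If there is no maximizing player, projected minibatch SGD (Ghadimi et al., 2016) reaches accuracy $\varepsilon$ with

$$
O\!\left(\Big(1+\frac{V^2}{\varepsilon^2}\Big)\Big(1+\frac{\beta\,(\phi(w_0)-\min\phi)}{\varepsilon^2}\Big)\right) \tag{4}
$$

samples. The two factors have different origins.

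- The first is the cost of estimating one gradient. It is the same for games.
- The second is the number of steps. It is bounded because each step lowers the objective, and a general game has no such potential.

Dimension-free bounds for (1) therefore assume structure that restores a potential. They are known for convex-concave losses (Chen and Luo, 2024), for losses concave in $y$ (Lin et al., 2020), and under Minty-type conditions (Liu et al., 2021; Diakonikolas et al., 2021). For general losses, Farnia and Ozdaglar (2021) and Lei et al. (2021) bound the generalization error of gradient methods through stability. Those bounds do not ensure that the iterates approach an equilibrium.

### 1.2 Uniform convergence

Without such structure, one can estimate $G$ everywhere and search exhaustively. Uniform convergence of gradients was studied by Mei et al. (2018), and for nonconvex-concave games by Zhang et al. (2024). Under (2), the median-of-means estimator of Nemirovski and Yudin (1983) gives the following routine bound.

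**Proposition 1.** *If $\varepsilon\le\frac12\min\{V,\beta D\}$, then*

$$
N_{\rm MM}(\varepsilon)\le N_{\rm VI}(\varepsilon)=O\!\left(\frac{V^2d}{\varepsilon^2}\log\frac{\beta D}{\varepsilon}\right). \tag{5}
$$

A factor $d$ that comes from uniform convergence is often avoidable. It is avoidable in (4). It is also avoidable in stochastic convex optimization, although empirical risk minimization may need $\Omega(d)$ samples there (Shalev-Shwartz et al., 2009; Feldman, 2016).

For smooth problems and arbitrary estimators, the best earlier lower bound we know is $\Omega(V^2/\varepsilon^2)$, which already holds for convex minimization (Foster et al., 2019). The closest dimension-dependent result concerns convex and monotone problems with no smoothness assumption. For these, Areces et al. (2026) attain a residual of order $\sqrt{d/n}$ and give lower bounds of order $\sqrt{\log d/n}$.

### 1.3 Our contributions

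We show that exhaustive search is essentially optimal. For $d$ larger than an absolute constant and $\varepsilon\le c\min\{V,\beta D\}$, we prove

$$
N_{\rm MM}(\varepsilon)=\Omega\!\left(\frac{V^2d}{\varepsilon^2}\right),
\qquad
N_{\rm VI}(\varepsilon)=\Theta\!\left(\frac{V^2d}{\varepsilon^2}\log\frac{\beta D}{\varepsilon}\right).
$$

The linear dependence on $d$ persists for very regular losses. Suppose that $D=1$, every sampled loss is $1$-smooth and $1$-Lipschitz, and $\varepsilon$ is a small constant. Then $\Theta(d)$ samples are necessary and sufficient for (1). By (4), $O(1)$ samples suffice on the same data if both players minimize.

The proof has three steps.

1. We build a random graph with one unbalanced vertex, which a small sample cannot distinguish from the vertices it happens to miss.
2. We turn the graph into a smooth operator whose approximate solutions all identify that vertex. The operator is a gradient in all but two coordinates.
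3. We simulate these two coordinates in a min-max problem, at the cost of a constant factor in dimension and accuracy.

Several devices come from earlier work. Switching exponentially many local pieces of a loss on and off at random follows Feldman (2016). Pairing the edges at a vertex of large degree follows Papadimitriou (1994). Embedding paths in a vector field goes back to Hirsch et al. (1989), and using codewords to do so in the Euclidean norm is due to Rubinstein (2016). The gates in Section 3 adapt the construction of Bernasconi and Castiglioni (2026). The new ingredients are the hiding argument and an embedding that needs only a constant number of gates.

## 2 A hard stochastic variational inequality

This section carries out the first two steps and derives the sample complexity of variational inequalities. All proofs are in the appendices.

### 2.1 Hiding an unbalanced vertex

Fix an integer $M$. Draw $\tau$ uniformly from $[M]=\{1,\dots,M\}$. Independently, draw an $M\times M$ matrix $K$ with i.i.d. entries uniform on $\{1,\dots,16\}$. Form a directed multigraph on $\{0,1,\dots,M\}$ as follows.

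- For each $(u,v)\in[M]^2$, including $u=v$, add $K_{uv}$ copies of each of the edges $0\to u$, $u\to v$ and $v\to0$.
- Add one more edge $0\to\tau$.
- Add a special edge $\star$, which has head $0$ and no tail.

Every vertex other than $\tau$ has equal in-degree and out-degree. Name the parallel edges from $u$ to $v$ by $(u,v,1),(u,v,2),\dots$. No multiplicity exceeds $16M+1$, so all names lie in a fixed set $\mathcal E$ of size at most $70M^3$. The *record* of a vertex is the list of names of its incident edges.

Given the graph and a parameter $q\in(0,\frac12]$, one sample $\xi$ is drawn as follows. Set $b_0=1$ and $b_\tau=0$. For each other vertex $v$, independently set $b_v=1/q$ with probability $q$, and $b_v=0$ otherwise. The sample consists of the vector $b$ and the records of all vertices with $b_v\ne0$. Note that $\mathbb E\,b_v=1$ for $v\neq\tau$.

**Lemma 2.** *Consider any randomized rule that sees $n$ samples and outputs at most $Q$ vertices. Over the draw of the graph and the samples, its output contains $\tau$ with probability at most*

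$$
\frac{Q\cdot4^{qn}}{M}+\frac18 .
$$

The reason is that about $M(1-q)^n$ vertices appear in no sample, and the edges among them are never seen. The extra unit of in-degree can be rerouted along these edges to any unseen vertex.

### 2.2 From graphs to operators

Fix an integer $m$ and a radius $R\ge20$. By a volume argument, the ball of radius $R$ in $\mathbb R^m$ contains at least $(R/10)^m$ points, including the origin, with pairwise distances at least $10$. Set

$$
M=\Big\lfloor\big((R/10)^m/70\big)^{1/3}\Big\rfloor . \tag{6}
$$

Assign distinct points $c_e$ to the names $e\in\mathcal E$, with $c_\star=0$. This assignment does not depend on the graph.

The operator acts on pairs $(z,\zeta)$ in

$$
W_0=\{z\in\mathbb R^{2m}:\|z\|\le2R\}\times[-4,4]^2 .
$$

We identify $\mathbb R^2$ with $\mathbb C$ and write $\zeta=r\exp(2\pi\mathrm i\,t/20)$. The angle $t$ serves as a clock with period $20$. For an expression $f(t)$ with bounded support in $t\in\mathbb R$, let $[\![f(t)]\!]=\sum_{k\in\mathbb Z}f(t+20k)$.

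Fix a smooth nondecreasing function $h$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Fix also a smooth $\theta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,4]$ and $1$ on $[20,\infty)$, with $|\theta(t)-t/20|\le\frac14$ on $[0,20]$. Define

$$
\psi(z)=\tfrac12\|z\|^2\,h(5-\|z\|^2),\qquad \chi(z)=h(2-\|z\|^2),\qquad \kappa(r)=h(r-1)-h(r-3),
$$

$$
a(t)=h(t)-h(t-20),\qquad a_\star(t)=h(t-3)-h(t-20).
$$

At each vertex $v\ne\tau$, match the incoming edges to the outgoing edges according to a fixed order on $\mathcal E$. If the incoming edge $e$ is matched to $e'$, let

$$
\gamma_e(t)=\big(c_e+h(t-2)(c_{e'}-c_e),\ \ c_e+h(t-1)(c_{e'}-c_e)\big).
$$

This point moves from $(c_e,c_e)$ to $(c_{e'},c_{e'})$, one block at a time. The vertex $v$ contributes a real potential and a planar force,

$$
U_v=\kappa(r)\sum_{e\text{ into }v}[\![a(t)\,\psi(z-\gamma_e(t))]\!],
\qquad
A_v=\big(\mathrm e^{2\pi\mathrm i\,h(r-2)}-1\big)\sum_{e\text{ into }v}[\![a(t)\,\chi(z-\gamma_e(t))]\!].
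$$

Both are determined by the record of $v$. We also use two terms that do not depend on the graph,

$$
U_\star=\kappa(r)[\![a_\star(t)]\!]\,\psi(z)+\tfrac12h(r-3)\|z\|^2,
\qquad
A_\star=1+\chi(z)\,[\![a_\star(t)\big(\mathrm e^{2\pi\mathrm i\,h(r-2)\theta(t)}-1\big)]\!].
$$

Write $H_v=(\nabla_zU_v,A_v)$ and $H_\star=(\nabla_zU_\star,A_\star)$. A sample $\xi$ defines

$$
U_\xi=U_\star+\sum_{v:\,b_v\ne0}b_vU_v,\qquad A_\xi=A_\star+\sum_{v:\,b_v\ne0}b_vA_v,\qquad H_\xi=(\nabla_zU_\xi,\ A_\xi). \tag{7}
$$

These are fixed functions of $\xi$. For a given graph, denote their expectations by $U$, $A$ and $H$. Thus $H=H_\star+\sum_{v\ne\tau}H_v$.

Informally, each edge carries a quadratic well that travels to the next edge in one turn of the clock. The force $A$ has unit length at the bottom of a well and outside all wells. In between, $\nabla_zU$ is large. Solutions can therefore occur only where a chain of wells breaks, which is at $\tau$.

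Call $(z,\zeta)$ *revealing* if $\|z-(c_e,c_e)\|\le3$ for a name $e$ that has $\tau$ as an endpoint. At most one point $(c_e,c_e)$ lies within distance $3$ of $z$. So from a revealing point one can read off, without knowing the graph, at most two vertices that include $\tau$.

**Lemma 3.** *We have $|A|\le1$ on $W_0$. If $\operatorname{res}_H(z,\zeta)<\frac12$, then $\|z-(c_e,c_e)\|\le\sqrt2$ for some edge $e$ incident to $\tau$. In particular, $(z,\zeta)$ is revealing.*

**Lemma 4.** *The functions above are smooth, and there is an absolute constant $C_0\geq 1$ such that the following hold on $W_0$.*

1. *Each point lies in the closed support of $(U_v,A_v)$ for at most two vertices $v$.*
2. *For every vertex $v\neq\tau$, we have $\|H_v\|\le C_0$.*
3. *The functions $U_v,H_v,U_\star,H_\star$ and their first two derivatives are bounded by $C_0R^3$ in operator norm.*

### 2.3 Sample complexity of variational inequalities

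By Lemma 3, solving the variational inequality identifies $\tau$. By Lemma 2, this takes on the order of $(\log M)/q$ samples. By Lemma 4, the variance is $O(1/q)$. Rescaling gives our first theorem.

**Theorem 5.** *There are absolute constants $c,d_0>0$ with the following property. Let $d\ge d_0$ and $\varepsilon\le c\min\{V,\beta D\}$. Then there are a domain and an operator such that every estimator using*

$$
n\le c\,\frac{V^2d}{\varepsilon^2}\log\frac{\beta D}{\varepsilon}
$$

*samples achieves (3) with probability at most $1/4$ under some $P$ satisfying (2). Hence the bound (5) on $N_{\rm VI}(\varepsilon)$ is tight up to a constant factor.*

**Remark 6 (General-sum games).** The same rate holds for two-player general-sum games, even when each player's loss is strongly convex in that player's own variable. Let the players choose $w,w'\in W$, with losses $\langle g(w',\xi),w\rangle+\frac\beta2\|w-w'\|^2$ and $\frac\beta2\|w-w'\|^2$. This changes the parameters only by constant factors. If both players have residual at most $\varepsilon$, the second player's condition gives $\beta\|w-w'\|\le\varepsilon$. The first player's condition then gives $\operatorname{res}_G(w)\le3\varepsilon$.

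## 3 Min-max implementation of the hard instance

In a min-max problem both players differentiate the same function, so a term that lets one variable push another also pushes back. The block $\nabla_zU$ is already a gradient. We only need to transmit the planar force $A$ in a way that is insensitive to this reaction.

Take $R=20$. By Lemma 4, an absolute constant $L\ge1$ bounds the diameter of $W_0$, and also bounds $\|H\|$, $\|\nabla U\|$ and the norm of the Jacobian $\nabla H$ on $W_0$. Set

$$
S=2L^2+4,\qquad \delta=\frac1{64L^2(S+1)},\qquad J=\lceil100L\rceil ,
$$

and let $\Gamma$ be a large integer constant.

**Variables.** There are $2J$ gates, indexed by $j=(l,\nu)\in\{1,2\}\times[J]$. Each gate has copies $k=-\Gamma^6,\dots,\Gamma^6$. The minimizing player chooses $z\in\mathbb R^{2m}$ with $\|z\|\le2R$, a vector $\alpha$ in the unit disk, and points $x_{jk}\in W_0$. The maximizing player chooses points $y_{jk}\in W_0$. The domain is a product of convex sets, with dimension $O(m)$ and diameter $O(1)$.

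**Loss.** Let $u_{jk}=x_{jk}-y_{jk}$. Define the gate outputs $\omega_j$, the clock $\zeta\in[-4,4]^2$ and the gate inputs $s_j$ by

$$
\omega_j=h\Big(\sum_k\|u_{jk}\|^2-S\Big),\qquad
\zeta_l=-4+\frac8J\sum_{\nu=1}^J\omega_{(l,\nu)},\qquad
s_{(l,\nu)}=h\Big(\frac J8\big(\zeta_l-\tfrac{\alpha_l}L+4\big)-\nu+1\Big).
$$

The loss is

$$
\ell=\Gamma^5U_\xi(z,\zeta)+\Gamma^4\Big(\tfrac12|\alpha|^2-\langle\alpha,A_\xi(z,\zeta)\rangle\Big)
+\sum_{j,k}\Big(s_j\langle H_\xi(y_{jk}),u_{jk}\rangle+\frac{\delta k}2\|u_{jk}\|^2\Big). \tag{8}
$$

It is affine in $(U_\xi,A_\xi,H_\xi)$. So $\phi$ is given by the same formula with $(U,A,H)$.

The reaction on gate $j$ adds one common unknown number to the coefficients $\delta k$ of its copies. Whatever that number is, $s_j=0$ keeps $\sum_k\|u_{jk}\|^2$ below the threshold $S$. If $s_j=1$, then many copies have a small total coefficient. In each of them, either $x_{jk}$ and $y_{jk}$ separate or $y_{jk}$ solves the variational inequality of Section 2. Thus the gates copy their inputs unless $\tau$ is revealed.

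**Lemma 7.** *If $\Gamma$ is a sufficiently large absolute constant, then at every $\delta$-equilibrium of $\phi$, either $(z,\zeta)$ or one of the points $y_{jk}$ is revealing.*

An equilibrium therefore yields a list of constant length that contains $\tau$, and Lemma 2 applies again.

**Theorem 8.** *There are absolute constants $c,d_0>0$ with the following property. Let $d\ge d_0$ and $\varepsilon\le c\min\{V,\beta D\}$. Then there are a product domain $X\times Y$ and a loss such that every estimator using*

$$
n\le c\,\frac{V^2d}{\varepsilon^2}
$$

*samples achieves (3) with probability at most $1/4$ under some $P$ satisfying (2). Under each additional assumption in Table 1, the same holds for $n$ up to $c$ times the bound listed there.*

**Table 1.** Lower bounds for min-max problems. The upper bound (5) applies to every row.

| Assumption in addition to (2) | Samples required |
|---|---|
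| None | $d\,V^2/\varepsilon^2$ |
| $\mathbb E\lVert g(w,\xi)-g(w',\xi)\rVert^2\le\beta^2\lVert w-w'\rVert^2$ | $d\,\min\{V,\beta D\}^2/\varepsilon^2$ |
| Every loss is $\beta$-smooth | $d\,\min\{V^2/\varepsilon^2,\ \beta D/\varepsilon\}$ |
| Every loss is $\beta$-smooth and $V$-Lipschitz | $d\,\min\{V,\beta D\}/\varepsilon$ |

The first row matches (5) up to its logarithm. So does the second when $V\le\beta D$, and the third when $V^2\le\beta D\varepsilon$. When $V$, $\beta D$ and $\varepsilon$ are constants, all four rows match (5) up to a constant factor.

**Remark 9 (Fixed points of gradient descent-ascent).** A weaker criterion than (3) is $\beta\|w-\Pi(w-G(w)/\beta)\|\le\varepsilon$. Given such a point, $\lceil10V^2/\varepsilon^2\rceil$ fresh samples estimate $G(w)$ to accuracy $\varepsilon$ with probability at least $0.9$. By Lemma 10, one projected step with this estimate gives a $5\varepsilon$-equilibrium. For large $d$ the extra samples are negligible, so the displayed bounds of Theorems 5 and 8 also hold for the weaker criterion.

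## 4 Discussion

Min-max optimization is harder than minimization statistically as well as computationally. Smoothness and bounded variance give a dimension-free sample size for critical points. For equilibria they give no more than uniform convergence does, up to a logarithm. Any dimension-free guarantee for (1) must therefore use further structure, such as concavity or a Minty condition. In particular, no choice of regularizer or stable training algorithm can provide such a guarantee for all smooth losses.

Two gaps remain. We obtain the factor $\log(\beta D/\varepsilon)$ for variational inequalities and general-sum games, but not for min-max problems, because the number of gate copies would grow with $R$. Also, when every loss is $1$-smooth and $1$-Lipschitz and $D=1$, our bounds are $\Omega(d/\varepsilon)$ and $O(d\log(1/\varepsilon)/\varepsilon^2)$. They settle the dependence on $d$ for that class, but not the joint dependence on $d$ and $\varepsilon$.

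The constants in Section 3 are very large, and the losses are worst-case constructions. It would be useful to know which parametrized models rule out this behavior.

## Appendix A. Proof of Proposition 1

Let $\eta=\varepsilon/15$. Let $\mathcal N\subset W$ be an $(\eta/\beta)$-net of size at most $(1+2\beta D/\eta)^d$. Split the data into $T=\lceil8\log(4|\mathcal N|)\rceil$ groups of $\lceil4V^2/\eta^2\rceil$ samples each. The total is of the order stated in (5).

At a fixed $w$, each group mean of $g(w,\xi)$ is within $\eta$ of $G(w)$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the groups are this accurate, except with probability $\mathrm e^{-T/8}$. With probability at least $3/4$, this holds at every point of $\mathcal N$. Assume from now on that it does.

For $w\in\mathcal N$, let $\hat G(w)$ be a group mean that is within $2\eta$ of more than half of the group means. Any accurate mean qualifies. Any qualifying mean is within $2\eta$ of an accurate one, so $\|\hat G(w)-G(w)\|\le3\eta$.

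Put $w^+=\Pi(w-\hat G(w)/\beta)$. The estimator finds the $w\in\mathcal N$ that minimizes $\|w-w^+\|$ and returns $w^+$.

By Brouwer's theorem, there is a point $w^*=\Pi(w^*-G(w^*)/\beta)$. If $w\in\mathcal N$ is within $\eta/\beta$ of $w^*$, then nonexpansiveness of $\Pi$ gives

$$
\beta\|w-w^+\|\le2\beta\|w-w^*\|+\|\hat G(w)-G(w^*)\|\le6\eta .
$$

The same bound holds at the minimizer. By Lemma 10, the output has residual at most $12\eta+3\eta=\varepsilon$. ∎

## Appendix B. Proof of Lemma 2

By conditioning on its internal randomness, we may assume that the rule is deterministic.

Let $B$ be the $n\times M$ array of the sampled values $b_v$, $v\in[M]$. Let $E=E(B)\subset[M]$ be the set of its all-zero columns. Let $Z_E(\tau,K)$ be the list of multiplicities of all edges $u\to v$ with $(u,v)\notin E\times E$. The samples are a function of $B$ and $Z_E(\tau,K)$. So the output has the form $\mathcal L(B,Z_E(\tau,K))$, where $|\mathcal L|\le Q$.

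**Moving the unbalanced vertex.** Let $\tau,\tau'\in E$ be distinct. Obtain $K'$ from $K$ by adding $1$ to the entry $(\tau,\tau)$ and subtracting $1$ from the entry $(\tau',\tau)$. We claim that

$$
Z_E(\tau,K)=Z_E(\tau',K').
$$

There are three kinds of edges to check.

- Among edges within $[M]$, only multiplicities indexed by $E\times E$ change.
- The multiplicity of $v\to0$ is the $v$-th column sum, which does not change.
- The multiplicity of $0\to u$ is the $u$-th row sum, plus one if $u$ is the unbalanced vertex. The changes in rows $\tau$ and $\tau'$ exactly offset the move from $\tau$ to $\tau'$.

Shifting a uniform variable on $\{1,\dots,16\}$ by one changes its law by $1/16$ in total variation. So the laws of $K$ and $K'$ are within $1/8$. Hence so are the laws of $Z_E(\tau,K)$ and $Z_E(\tau',K)$. For any $B$ with $E\neq\emptyset$, fix one $\tau'\in E$. Then

$$
\sum_{\tau\in E}\Pr_K\big[\tau\in\mathcal L(B,Z_E(\tau,K))\big]
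\le\sum_{\tau\in E}\Pr_K\big[\tau\in\mathcal L(B,Z_E(\tau',K))\big]+\frac{|E|}8
\le Q+\frac{|E|}8 . \tag{9}
$$

**Averaging over the switches.** Let $P_0$ be the law of an array with i.i.d. entries, each equal to $1/q$ with probability $q$ and to $0$ otherwise. Let $p=(1-q)^n$. Given $\tau$, the array $B$ is independent of $K$ and has probability mass function $P_0(B)\,\mathbf 1[\tau\in E(B)]/p$.

By (9), the success probability is at most

$$
\frac1{Mp}\,\mathbb E_{P_0}\Big[Q+\frac{|E|}8\Big]=\frac Q{Mp}+\frac18,
$$

because $\mathbb E_{P_0}|E|=Mp$. Finally, $1-q\ge4^{-q}$ on $[0,\frac12]$, so $p\ge4^{-qn}$. ∎

## Appendix C. Proof of Lemma 3

**The wells at a fixed time.** Fix $t\in[0,20)$. We show that

$$
U=\kappa(r)\sum_\gamma\mu_\gamma\,\psi(z-\gamma)+\tfrac12h(r-3)\|z\|^2,\qquad
A=1+\sum_\gamma\mu_\gamma\,\chi(z-\gamma)\big(\mathrm e^{2\pi\mathrm i\,h(r-2)\theta_\gamma}-1\big). \tag{10}
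$$

Here $\gamma$ ranges over a set of centers with pairwise distances at least $10$, and $\mu_\gamma,\theta_\gamma\in[0,1]$. Each center has one of three types:

- (i) $\mu_\gamma=1$ and $\theta_\gamma=1$.
- (ii) $\gamma=0$, and either $\mu_\gamma=1$ or $\theta_\gamma=0$.
- (iii) $\gamma=(c_e,c_e)$ for an edge $e$ incident to $\tau$.

Suppose first that $t\in[0,1]$. Only the arguments $t$ and $t+20$ contribute to $[\![\cdot]\!]$, and every center has the form $(c_e,c_e)$. Such a center receives weight $h(t)$ from the head of $e$, unless the head is $\tau$. It receives weight $1-h(t)$ from the tail of $e$, unless the tail is $\tau$, because exactly one incoming edge is matched to $e$. For $e=\star$, the weight $1-h(t)$ comes from $a_\star(t+20)$, and $\theta(t+20)=1$. Every center therefore has type (i) or (iii).

Suppose next that $t\in(1,20)$. Each edge $e$ whose head is not $\tau$ gives a center $\gamma_e(t)$ of type (i). For $t\le2$, the first blocks of these centers are the distinct codewords $c_e$. For $t\ge2$, their second blocks are the codewords $c_{e'}$. These are distinct, and they differ from $c_\star=0$ because $\star$ is not an outgoing edge.

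For $t\ge3$ there is one further center, at the origin, with weight $h(t-3)$ and phase $\theta(t)$. Its phase is $0$ for $t\le4$ and its weight is $1$ for $t\ge4$, so it has type (ii). This proves (10).

The functions $\psi$ and $\chi$ are supported in the ball of radius $\sqrt5$, so at most one center contributes near any $z$. Hence $A$ is a convex combination of two unit complex numbers, and $|A|\le1$.

Now assume that $\operatorname{res}_H(z,\zeta)<\frac12$. The normal cone of $W_0$ is a product, so both the $z$-block and the $\zeta$-block have residual below $\frac12$.

**The case $r\ge4$.** Here $\kappa(r)=0$ and $\nabla_zU=z$. Normals to the ball at $z$ are nonnegative multiples of $z$, so $\|z\|<\frac12$ and $\chi(z)=1$.

Since $h(r-2)=1$, every $A_v$ vanishes. Since $a_\star=1$ wherever $\theta\notin\{0,1\}$, we get $A=\mathrm e^{2\pi\mathrm i\theta(t)}$. By the choice of $\theta$, this unit vector makes an angle of at most $\pi/2$ with $\zeta$. Every nonzero normal to the square at $\zeta$ makes an angle of at most $\pi/4$ with $\zeta$. So the $\zeta$-block has residual at least $\sin(3\pi/4)>\frac12$, a contradiction.

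**The case $r<4$.** Now $\zeta$ is interior to the square, so $|A|<\frac12$. Some center $\gamma$ must contribute a nonzero term to $A$. Hence $\|z-\gamma\|<\sqrt2$ and $h(r-2)\theta_\gamma\notin\mathbb Z$. In particular, $r>2$ and $\theta_\gamma\ne0$. If $\gamma$ has type (iii), we are done.

Otherwise $\mu_\gamma=1$. If $\|z-\gamma\|\le1$, then $\chi(z-\gamma)=1$ and $|A|=1$, which is impossible. So $1<\|z-\gamma\|<\sqrt2$, and (10) gives

$$
\nabla_zU=\kappa(r)(z-\gamma)+h(r-3)\,z .
$$

If $r\le3$, then $\kappa(r)=1$ and $h(r-3)=0$. If $r>3$, then $h(r-2)=1$ forces $\theta_\gamma\ne1$, so $\gamma=0$; also $\kappa(r)+h(r-3)=1$. In both cases $\nabla_zU=z-\gamma$, which has norm greater than $1$.

Since $\|z\|\le\sqrt2R+\sqrt2<2R$, the point $z$ is interior to the ball. So the $z$-block has residual greater than $1$, a contradiction. ∎

## Appendix D. Proof of Lemma 4

All the functions are constant on $\{r\le1\}$. On $\{r\ge\frac12\}$, the radius $r$ and any local branch of $t$ are smooth, and their derivatives of orders one to three are bounded by absolute constants. This proves smoothness.

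Consider the individual summands of $U_v$ and $A_v$, over all vertices, edges and shifts of $t$. Each is supported where its shifted time lies in $[0,21]$ and $z$ is within $\sqrt5$ of its center. The enumeration in Appendix C shows that, at any time, distinct centers are at least $10$ apart and each center belongs to at most two summands. This proves the first claim. It also reduces the other two claims to bounds on a single summand.

The functions $\psi$ and $\chi$ are fixed smooth functions of $\|z\|^2$ that vanish for $\|z\|^2\ge5$. So their derivatives up to order three are bounded in operator norm, independently of $m$. No derivative in $\zeta$ occurs in $H_v=(\nabla_zU_v,A_v)$, which gives the second claim.

The first three derivatives of $\gamma_e$ are $O(R)$. By the chain rule, the derivatives of $U_v$ and $A_v$ up to order three are $O(R^3)$. The same holds for $U_\star$ and $A_\star$, since $\|z\|\le2R$. This gives the third claim. ∎

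## Appendix E. Proof of Theorem 5

Set

$$
m=\Big\lfloor\frac{d-2}2\Big\rfloor,\qquad R=\Big(\frac{\beta D}{60C_0\varepsilon}\Big)^{1/4},\qquad q=\frac{32C_0^2\varepsilon^2}{V^2}.
$$

If $c$ is small enough, then $q\le\frac12$, $R\ge20$ and $R/10\ge(\beta D/\varepsilon)^{1/5}$. If $d$ is odd, append to $W_0$ a coordinate in $[-1,1]$, along which the operator is zero. In either case $W_0$ has diameter at most $5R$. With $\rho=D/(5R)$, define

$$
W=\rho\,W_0,\qquad g(w,\xi)=4\varepsilon\,H_\xi(w/\rho).
$$

We check (2) for every graph. By Lemma 4, $H$ is $3C_0R^3$-Lipschitz. So $G$ has Lipschitz constant at most $12C_0R^3\varepsilon/\rho=\beta$. The $b_v$ are independent with variance at most $1/q$, and at most two of the $H_v$ are nonzero at any point. So the variance of $g$ is at most $16\varepsilon^2\cdot2C_0^2/q=V^2$.

If $\operatorname{res}_G(w)\le\varepsilon$, then $\operatorname{res}_H(w/\rho)\le\frac14$, and $w/\rho$ is revealing by Lemma 3. Apply Lemma 2 with $Q=2$. Whenever $4^{qn}\le M/16$, the success probability of any estimator, averaged over the graph, is at most $1/4$. It is then at most $1/4$ for some fixed graph.

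By (6), $\log(M/16)=\Omega(d\log(\beta D/\varepsilon))$ for $d\ge d_0$. Substituting the value of $q$ completes the proof. ∎

## Appendix F. Proof of Lemma 7

Fix a $\delta$-equilibrium, and assume that no $y_{jk}$ is revealing. We show that $(z,\zeta)$ is revealing. The constants $C_1,C_2$ below are absolute and do not depend on $\Gamma$.

The domain is a product, so every block has residual at most $\delta$. If $p$ is a block and $G_p$ is its component of the operator, it follows that

$$
\langle G_p,\ p-p'\rangle\le\delta\|p-p'\|\qquad\text{for every feasible }p'. \tag{11}
$$

**The operator on a gate.** Let $\Phi$ be the population version of (8) with $\zeta$ treated as a free variable. For $j=(l,\nu)$, put

$$
\Delta_j=\frac{16}J\,h'\Big(\sum_k\|u_{jk}\|^2-S\Big)\frac{\partial\Phi}{\partial\zeta_l},\qquad \lambda_{jk}=\delta k+\Delta_j .
$$

The chain rule gives

$$
\begin{aligned}
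\nabla_{x_{jk}}\phi&=s_jH(y_{jk})+\lambda_{jk}u_{jk},\\
-\nabla_{y_{jk}}\phi&=s_jH(y_{jk})-s_j\nabla H(y_{jk})^\top u_{jk}+\lambda_{jk}u_{jk}.
\end{aligned}\tag{12}
$$

Apply (11) to the block $x_{jk}$ with $p'=y_{jk}$, and to the block $y_{jk}$ with $p'=x_{jk}$. The first gives $\lambda_{jk}\|u_{jk}\|\le\delta+s_jL$. The second gives $-\lambda_{jk}\|u_{jk}\|\le\delta+s_j(L+L^2)$. Hence

$$
|\lambda_{jk}|\,\|u_{jk}\|\le\delta+2s_jL^2 .
$$

For each integer $i\ge0$, at most two indices $k$ have $|\lambda_{jk}|\in[i\delta,(i+1)\delta)$. Use $\|u_{jk}\|\le L$ for $i=0$, and the last display for $i\ge1$. Since $\sum_{i\ge1}i^{-2}\le2$,

$$
\sum_k\|u_{jk}\|^2\le2L^2+4\Big(1+\frac{2s_jL^2}\delta\Big)^2 . \tag{13}
$$

**The reactions are small.** By (13) and the Cauchy–Schwarz inequality over the $2\Gamma^6+1$ copies,

$$
\Big|\sum_k\langle H(y_{jk}),u_{jk}\rangle\Big|\le C_1\Gamma^3 .
$$

There are $2J$ gates, and each $s_j$ has a bounded gradient in $(\alpha,\zeta)$. So the last sum in $\Phi$ has a gradient in $(\alpha,\zeta)$ of norm at most $C_2\Gamma^3$. For $\Gamma$ large enough, this has three consequences.

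First,

$$
|\Delta_j|\le16\,\|h'\|_\infty\,(L\Gamma^5+L\Gamma^4+C_2\Gamma^3)\le\delta\Gamma^6-1 . \tag{14}
$$

Second, apply (11) to the block $\alpha$ with $p'=A(z,\zeta)$, which is feasible by Lemma 3. This gives

$$
|\alpha-A(z,\zeta)|\le\frac{\delta+C_2\Gamma^3}{\Gamma^4}\le0.01 . \tag{15}
$$

Third, $\nabla_z\phi$ differs from $\Gamma^5\nabla_zU(z,\zeta)$ by at most $L\Gamma^4$. Writing $N(z)$ for the normal cone of the ball, we get

$$
\operatorname{dist}\big(0,\ \nabla_zU(z,\zeta)+N(z)\big)\le\frac{\delta+L\Gamma^4}{\Gamma^5}\le0.01 . \tag{16}
$$

**Each gate copies its input.** If $s_j=0$, the right side of (13) equals $S$. Hence $\omega_j=0$.

Now let $s_j=1$. By (14), at least $1/\delta$ of the indices $k$ satisfy $|\lambda_{jk}|\le1$. For each such index, Lemma 3 and the second line of (12) give

$$
\tfrac12\le\operatorname{res}_H(y_{jk})\le\delta+(L+1)\|u_{jk}\|\le\tfrac14+2L\|u_{jk}\| .
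$$

So $\|u_{jk}\|\ge1/(8L)$. It follows that $\sum_k\|u_{jk}\|^2\ge1/(64L^2\delta)=S+1$, and $\omega_j=1$.

**The outer point is nearly a fixed point.** Let $\sigma_l=\frac J8(\zeta_l-\alpha_l/L+4)$. We have shown that $\omega_{(l,\nu)}=1$ when $\nu\le\sigma_l$, and that $\omega_{(l,\nu)}=0$ when $\nu\ge\sigma_l+1$. So $\sum_\nu\omega_{(l,\nu)}$ is within $1$ of the projection of $\sigma_l$ onto $[0,J]$. By the definition of $\zeta$,

$$
\big|\zeta-\Pi_{[-4,4]^2}(\zeta-\alpha/L)\big|\le\frac{8\sqrt2}J\le\frac{0.12}L .
$$

Put $w=(z,\zeta)$ and $w^+=\Pi_{W_0}(w-H(w)/L)$. By (15), the $\zeta$-blocks of $w$ and $w^+$ differ by at most $0.13/L$. By (16) and the second part of Lemma 10, their $z$-blocks differ by at most $0.01/L$. Hence $\|w-w^+\|\le0.14/L$.

The first part of Lemma 10 now gives $\operatorname{res}_H(w^+)\le0.28<\frac12$. Apply Lemma 3 to $w^+$. It shows that $z$ is within $\sqrt2+0.14<3$ of $(c_e,c_e)$ for an edge $e$ incident to $\tau$. So $(z,\zeta)$ is revealing. ∎

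## Appendix G. Proof of Theorem 8

Here $C$ denotes absolute constants, which may depend on the now fixed $\Gamma$. Choose the largest $m$ for which the construction has dimension at most $d$, so that $m=\Omega(d)$. Fill the remaining dimensions with a variable of the minimizing player that lies in a unit ball and does not enter the loss. The diameter is at most an absolute constant $D_1$. By (6), $\log M=\Omega(d)$.

**Regularity.** By (7) and (8), $\ell=\phi_\star+\sum_{v\ne\tau}b_v\phi_v$, where $\phi_\star$ does not depend on the graph and

$$
\phi_v=\Gamma^5U_v(z,\zeta)-\Gamma^4\langle\alpha,A_v(z,\zeta)\rangle+\sum_{j,k}s_j\langle H_v(y_{jk}),u_{jk}\rangle .
$$

The maps $\zeta$ and $s_j$ have first and second derivatives bounded by $C$. By Lemma 4, so do $\phi_\star$ and every $\phi_v$.

The formula evaluates $U_v$, $A_v$ and $H_v$ at a constant number of points of $W_0$. So at any point of the domain, at most $C$ of the $\phi_v$ have a nonzero gradient or Hessian. Since $\mathbb E\,b_v=1$, $\mathbb E\,b_v^2\le1/q$ and $0\le b_v\le1/q$, at every point we have

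$$
\|\nabla^2\phi\|\le C,\qquad \mathbb E\|\nabla\ell\|^2+\mathbb E\|\nabla^2\ell\|^2\le\frac Cq,\qquad \|\nabla\ell\|+\|\nabla^2\ell\|\le\frac Cq . \tag{17}
$$

Integrating along segments turns these Hessian bounds into the corresponding Lipschitz and mean-square Lipschitz bounds on the operator.

**Rescaling.** Scale the domain by $\rho=D/D_1$, and use the loss $(\rho\varepsilon/\delta)\,\ell(w/\rho,\xi)$. Gradients are multiplied by $\varepsilon/\delta$ and Hessians by $\varepsilon/(\delta\rho)$. The $\varepsilon$-equilibria of the new problem correspond to the $\delta$-equilibria of the old one.

By (17), $G$ is $\beta$-Lipschitz when $\varepsilon\le c\beta D$. Each of the other assumptions holds once $q$ is large enough:

- The variance bound holds if $q\ge C\varepsilon^2/V^2$.
- Mean-square smoothness holds if $q\ge C\varepsilon^2/(\beta D)^2$.
- Every loss is $\beta$-smooth if $q\ge C\varepsilon/(\beta D)$.
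- Every loss is $V$-Lipschitz if $q\ge C\varepsilon/V$.

For each row of Table 1, take the smallest $q$ that meets its conditions. This $q$ is at most $\frac12$ if $c$ is small enough.

**Conclusion.** By Lemma 7, an $\varepsilon$-equilibrium yields a list of at most $Q=2\big(1+2J(2\Gamma^6+1)\big)$ vertices that contains $\tau$. The list can be computed without knowing the graph. By Lemma 2, the average success probability is at most $1/4$ whenever $4^{qn}\le M/(8Q)$, and then it is at most $1/4$ for some fixed graph.

For $d\ge d_0$, this covers all $n$ up to a constant multiple of $d/q$. Substituting the chosen values of $q$ gives the four rows of Table 1. ∎

## Appendix H. An auxiliary lemma

**Lemma 10.** *Let $W$ be closed and convex, let $w\in W$ and $\beta>0$, and let $w^+=\Pi(w-f/\beta)$ for a vector $f$.*

1. *If $G$ is $\beta$-Lipschitz on $W$, then $\operatorname{res}_G(w^+)\le2\beta\|w-w^+\|+\|f-G(w)\|$.*
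2. *We have $\beta\|w-w^+\|\le\operatorname{dist}(0,\ f+N_W(w))$.*

*Proof.* The optimality condition of the projection is $\beta(w-w^+)-f\in N_W(w^+)$. Adding this vector to $G(w^+)$ gives

$$
\big(G(w^+)-G(w)\big)+\big(G(w)-f\big)+\beta(w-w^+),
$$

and the first claim follows from the triangle inequality.

For any $f'\in N_W(w)$ we have $w=\Pi(w+f'/\beta)$. Nonexpansiveness of $\Pi$ gives $\beta\|w-w^+\|\le\|f+f'\|$, which proves the second claim. ∎

## References

F. Areces, J. C. Duchi, and M. Sommers. Random tilts to find stationary points in stochastic convex optimization. arXiv:2609.17798, 2026.

M. Bernasconi and M. Castiglioni. The complexity of min-max optimization with product constraints. arXiv preprint, 2026.

M. Bernasconi, M. Castiglioni, A. Celli, and A. Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806, 2026.

L. Chen and L. Luo. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. *Journal of Machine Learning Research*, 2024.

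C. Daskalakis, S. Skoulakis, and M. Zampetakis. The complexity of constrained min-max optimization. In *STOC*, 2021.

J. Diakonikolas, C. Daskalakis, and M. I. Jordan. Efficient methods for structured nonconvex-nonconcave min-max optimization. In *AISTATS*, 2021.

F. Farnia and A. Ozdaglar. Train simultaneously, generalize better: Stability of gradient-based minimax learners. In *ICML*, 2021.

V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. In *NIPS*, 2016.

D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, and B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. In *COLT*, 2019.

S. Ghadimi, G. Lan, and H. Zhang. Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. *Mathematical Programming*, 155:267–305, 2016.

I. Goodfellow, J. Pouget-Abadie, M. Mirza, B. Xu, D. Warde-Farley, S. Ozair, A. Courville, and Y. Bengio. Generative adversarial nets. In *NIPS*, 2014.

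M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 5:379–416, 1989.

Y. Lei, Z. Yang, T. Yang, and Y. Ying. Stability and generalization of stochastic gradient methods for minimax problems. In *ICML*, 2021.

T. Lin, C. Jin, and M. I. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. In *ICML*, 2020.

M. Liu, H. Rafique, Q. Lin, and T. Yang. First-order convergence theory for weakly-convex-weakly-concave min-max problems. *Journal of Machine Learning Research*, 2021.

S. Mei, Y. Bai, and A. Montanari. The landscape of empirical risk for nonconvex losses. *Annals of Statistics*, 46:2747–2774, 2018.

A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

C. H. Papadimitriou. On the complexity of the parity argument and other inefficient proofs of existence. *Journal of Computer and System Sciences*, 48:498–532, 1994.

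A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. In *FOCS*, 2016.

S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Stochastic convex optimization. In *COLT*, 2009.

S. Zhang, Y. Hu, L. Zhang, and N. He. Generalization bounds of nonconvex-(strongly)-concave stochastic minimax optimization. In *AISTATS*, 2024.
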